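\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\mF}{{\mathbb F}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Bin}{\operatorname{Bin}}
\renewcommand{\le}{\leqslant}\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Matching Fidelity Bounds for High-Rate\\ Stabilizer and CSS Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, up to a constant factor, the smallest infidelity of high-rate stabilizer codes and of high-rate CSS codes in the qubit depolarizing channel. First, we sharpen Ashikhmin's lower bound on the fidelity of CSS codes. Next, we prove a moment inequality that turns known entropy inequalities into Hamming-type bounds on the fraction of errors that a code, degenerate or not, can correct. For each of the two classes, the lower and upper bounds match at every fixed rate that is below the hashing bound and above both $0.1673$ and the critical rate of the class.

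Where both results apply, the reliability function of CSS codes is at least one half of that of stabilizer codes. The constant $1/2$ is best possible, although the two functions are equal near the hashing bound. For a fixed target fidelity and channel error probability $0<p\le0.146$, the CSS restriction costs only a bounded number of logical qubits. Finally, for $p\ge 0.017$ and positive rates that are at most $0.019$ and below the hashing bound, degenerate stabilizer codes exceed the random coding exponent.
\end{abstract}

\section{Introduction}

The fidelity $F$ of the best quantum codes of a given length and rate has mostly been estimated from below. Hamada \cite{hamada} and Barg \cite{barg} obtained error exponents for stabilizer codes, and Hamada \cite{hamadaCSS} did so for CSS codes. Ashikhmin \cite{ash} bounded $F$ through quantum enumerators and derived finite length bounds and exponents for both classes. His CSS bounds are the weaker ones, and he concluded that CSS codes suffer an inherent loss. A comparison of two lower bounds cannot settle this. Indeed, CSS codes reach the hashing bound when the decoder uses the correlation between bit and phase errors \cite{lo}, \cite{delfosse}, \cite{lyu}.

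Upper bounds on $F$ are harder, because a degenerate code may correct many errors with one syndrome. Ostrev \cite{ostrev} gave finite length bounds for decoders that must identify the error, and Tomamichel \cite{tom} proved a strong converse for stabilizer codes. Lyu and He \cite{lyu} recently showed that the hashing bound is the capacity of both code classes when the channel error probability $p$ is at most $p_*\approx 0.146395$; see also \cite{khod}. For weaker noise it is the capacity of all quantum codes \cite{bhal}, \cite{mao}. Mao and Fang \cite{mao} further found the best number of logical qubits at a fixed fidelity, up to $O(1)$, for $p<0.0431\ldots$, and showed that stabilizer codes attain it. Their converse works with errors of a fixed weight, as ours does. It covers all quantum codes, but its range of weights corresponds to rates above $0.67$.

We have three aims. Throughout, the rate $R$ is fixed, lies below the hashing bound, and, for the first two aims, exceeds both $R_*\approx0.16723$ and the critical rate of the code class. First, we show that the least value of $1-F$ among stabilizer codes of length $n$ has the exact order
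$$
n^{-(1+\rho_1)/2}\,2^{-nE_1(R)},
$$
where $E_1$ is the random coding exponent and $-\rho_1$ is its slope. The optimality of the exponent alone can be deduced from \cite{lyu} by a standard change of measure. Our result says that degeneracy gains at most a constant factor.

Second, we show that for CSS codes the exact order is
$$
n^{-(1+\rho_1)/2}\,2^{-nE_1(R)}+n^{-(1+\rho_2)/2}\,2^{-nE_2(R)},
$$
with explicit $E_2$ and $\rho_2$. This improves the CSS bound of \cite{ash} and determines the reliability function of CSS codes in this range. There is no loss near the hashing bound, while at lower rates the loss can approach one half of the exponent. To our knowledge, this is the first proof that the best CSS codes can have a smaller exponent than the best stabilizer codes in this channel.

Third, we return to the question in \cite{ash} of the code rate that is available for a target fidelity. For every $0<p<p_*$ we answer it up to $O(1)$ logical qubits, and the answer is the same for the two classes.

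Section \ref{sec:prelim} collects definitions and the known results that we use. Section \ref{sec:lower} gives the lower bounds on $F$. Section \ref{sec:moment} develops the main tool, and Section \ref{sec:hamming} applies it to stabilizer and CSS codes. Section \ref{sec:asymp} contains the main result, Theorem \ref{thm:main}, and its consequences. There we also improve the stabilizer exponent of \cite{hamada}, \cite{barg}, \cite{ash} at rates close to zero when $p\ge0.017$, which shows that the condition $R>R_*$ cannot simply be dropped. The proofs of the lemmas are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Depolarizing Channel and Fidelity}

Logarithms and entropies are binary, so our exponents are twice those of \cite{ash}. We write $h$ for the binary entropy function and put
$$
H(p)=h(p)+p\log 3,\qquad R_h(p)=1-H(p).
$$
The rate $R_h(p)$ is the {\em hashing bound}. The letters $K$ and $c$ denote positive constants that do not depend on the code or on its length. They may change from line to line. The notation $f\asymp g$ means $cg\le f\le Kg$ for all large $n$.

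A Pauli error is labeled by $\x=(\ba,\bb)\in\mF_2^n\times\mF_2^n$, and we identify this group with $\mF_4^n$. In the depolarizing channel with $0<p<3/4$ the error has the product distribution $P_p^n$, where $P_p=(1-p,p/3,p/3,p/3)$.

An $[[n,k]]$ stabilizer code $Q$, $k\ge1$, is given by a subgroup $S\subseteq\mF_4^n$ of size $2^r$, $r=n-k$, that is contained in its symplectic dual $S^\perp$. It is a CSS code if $S=D_1\times D_2$ for mutually orthogonal binary linear codes $D_1,D_2$. In this case $S^\perp=D_2^\perp\times D_1^\perp$. A {\em set of correctable errors} $J$ is formed by choosing one coset of $S$ inside each coset of $S^\perp$. Let $P_e(Q)=\min_J\Pr(\x\notin J)$.

Let $F(Q)$ be the minimum fidelity over the pure states of $Q$, under the best recovery channel. Then
\begin{equation}\label{eq:fid}
\frac{2^k}{2^k+1}\,P_e(Q)\le 1-F(Q)\le P_e(Q).
\end{equation}
The right inequality holds because the errors from $J$ are corrected perfectly. For the left one, the largest entanglement fidelity $F_e$ over all recovery channels equals $1-P_e(Q)$ \cite[Prop.~III.1]{lyu}, and the minimum fidelity is at most the average fidelity $(2^kF_e+1)/(2^k+1)$ \cite{horo}. We study
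$$
\epsilon_{stab}(n,k)=\min_{Q\ \rm stabilizer}(1-F(Q)),\qquad
\epsilon_{CSS}(n,k)=\min_{Q\ \rm CSS}(1-F(Q)),
$$
where $Q$ runs over all $[[n,k]]$ codes of the class.

Two kinds of sets of errors will be needed. Let $\Omega_w$ be the set of vectors of weight $w$. Let $\Omega_{i,j}$ be the set of vectors $(\ba,\bb)$ with $\wt(\bb)=j$ and exactly $i$ coordinates equal to $(1,0)$, and let $\Omega_{i,j}'$ be its image under the exchange of $\ba$ and $\bb$. Put
$$
V_w=|\Omega_w|=\binom nw3^w,\qquad M_{i,j}=2^j\binom{n-j}{i}.
$$
Thus $M_{i,j}$ counts the vectors of $\Omega_{i,j}$ with a given $\bb$ of weight $j$.

\subsection{Entropy Inequalities}

For a random vector $\x$ and a subgroup $A$ we regard the coset $\x+A$ as a random variable. A subscript, as in $H_U$, indicates that $\x$ has distribution $U^n$.

\begin{theorem}[{\cite[Theorem I.2 and Corollary III.3]{lyu}}]\label{thm:LH}
There is a constant $p_*\approx0.14639457$ such that for $0\le q\le p_*$ and every $[[n,k]]$ stabilizer code
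$$
H_{P_q}(\x\,|\,\x+S)+H_{P_q}(\x+S^\perp)\le n-k .
$$
\end{theorem}

We put $R_*=R_h(p_*)\approx0.167226$ and note that $R_*>1/6$.

For a binary linear code $D$ and a set $T$ of coordinates, let $D(T)$ be the subcode supported on $T$. Let $\varphi_D(\gamma)=\mE\dim D(T)$, where each coordinate belongs to $T$ independently with probability $\gamma$. This function is nondecreasing in $\gamma$.

\begin{theorem}[\cite{bhatt}]\label{thm:B}
If the coordinates of $\ba$ are independent and equal $1$ with probability $\delta$, then for every binary linear code $D$
$$
H(\ba\,|\,\ba+D)\le\varphi_D\bigl(2\sqrt{\delta(1-\delta)}\bigr).
$$
\end{theorem}

The two sides are the conditional entropies of a uniform codeword in the binary symmetric channel and in the erasure channel with the same Bhattacharyya parameter. Comparisons of this kind go back to Samorodnitsky \cite{sam}.

\section{Lower Bounds on the Fidelity}\label{sec:lower}

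The bound of \cite[Theorem 1 and Corollary 2]{ash} truncates a union bound once for each weight. We truncate it for each error, as in the random coding union bound of \cite{ppv}.

\begin{theorem}\label{thm:rcu}
For an ensemble of stabilizer codes with average fidelity $\bar F$, let $\pi(\bc)$ be the fraction of codes with $\bc\in S^\perp\setminus S$. Then
\begin{equation}\label{eq:rcu}
1-\bar F\le\sum_{\x}P_p^n(\x)\min\Bigl\{1,\sum_{\y:\,\wt(\y)\le\wt(\x)}\pi(\x+\y)\Bigr\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
In each coset of $S^\perp$ choose a coset of $S$ that contains a vector of least weight. If $\x\notin J$, then $\x+\y\in S^\perp\setminus S$ for some $\y$ with $\wt(\y)\le\wt(\x)$. Apply the union bound over the choice of the code, and then (\ref{eq:fid}).
\end{IEEEproof}

Moving the average over each $\Omega_w$ inside the minimum gives the bound of \cite{ash}, so (\ref{eq:rcu}) is never weaker. For $\x\in\Omega_{i,j}$, which has weight $w=i+j$, define
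$$
N_1(\x)=\sum_{l\le w}V_l,\qquad N_2(\x)=\sum_{l\le i}M_{l,j},
$$
and let
$$
\Pi_\nu=\sum_\x P_p^n(\x)\min\{1,2^{-r/\nu}N_\nu(\x)\},\qquad \nu=1,2.
$$

\begin{theorem}\label{thm:ach}
For $1\le k<n$ we have $\epsilon_{stab}(n,k)\le\Pi_1$ and $\epsilon_{CSS}(n,k)\le2\Pi_1+3\Pi_2$.
\end{theorem}
\begin{IEEEproof}
In the ensemble of all stabilizer codes a nonzero vector lies in $S^\perp$ with probability $(2^{n+k}-1)/(4^n-1)\le2^{-r}$. This gives the first bound, which is the usual random coding bound.

For the second, choose an orthogonal pair $D_1,D_2$ of dimensions $r_1=\lceil r/2\rceil$ and $r_2=\lfloor r/2\rfloor$ uniformly. Let $\ba,\bb\ne{\bf 0}$. Each of the two codes is uniformly distributed, so $\pi(\ba,{\bf 0})\le2^{-r_2}$ and $\pi({\bf 0},\bb)\le2^{-r_1}$. Given $\ba\in D_2^\perp$, the code $D_2$ is uniform in the hyperplane orthogonal to $\ba$, and it contains $\bb$ with probability at most $2^{r_2-n+1}\le2^{-r_1}$. If $\bb\notin D_2$, then $\bb$ defines a nonzero functional on $D_2^\perp$, whose kernel contains $D_1$ with probability at most $2^{-r_1}$. Hence $\pi(\ba,\bb)\le2^{1-r}$.

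As in Slepian--Wolf coding \cite{sw}, split the inner sum of (\ref{eq:rcu}) according to whether $\y$ differs from $\x$ in both halves, only in the first, or only in the second. The first case contributes at most $2\Pi_1$. In the second case there are at most $N_2(\x)$ vectors $\y$, so it contributes at most $\sqrt2\,\Pi_2$. By symmetry the same holds for the third.
\end{IEEEproof}

\noindent{\bf Remark} For CSS codes the place of the truncation matters. In the ensemble above $\pi(\ba,{\bf 0})\ge2^{-r/2-1}$. The pairs $\x,\y\in\Omega_{w,0}$ alone therefore add at least $\binom nw(\binom nw-1)2^{-r/2-1}$ to the union bound for weight $w$. If $R=k/n$ is fixed and exceeds $1-2h(p)+2p\log3$, this is larger than $V_w$ for $w=(p+o(1))n$, and the bound of \cite[Corollary 2]{ash} on $1-\bar F$ tends to $1$. For $p=0.01$ this happens when $R\ge0.871$. By (\ref{eq:gall}) below, the bound of Theorem \ref{thm:ach} is exponentially small for all $R<R_h(0.01)\approx0.903$.

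\section{Bound on Correctable Errors via Entropies}\label{sec:moment}

Theorems \ref{thm:LH} and \ref{thm:B} control mean values. To lose only a constant factor we need exponential moments, and we need them for errors of a fixed weight. In this section we show that both can be had at the price of slightly more noise.

For subgroups $A\subseteq B\subseteq\mF_4^n$, a distribution $\mu$ on $\mF_4^n$, and $0<\theta<1$, define
\begin{equation}\label{eq:Z}
Z_\theta(\mu;A,B)=\mE_{\x\sim\mu}\left(\frac{\mu(\x+B)}{\mu(\x+A)}\right)^{\theta}
=\frac1{|A|}\sum_\x\mu(\x+A)^{1-\theta}\mu(\x+B)^\theta .
\end{equation}
For a distribution $U$ on $\mF_4$ and $t\ge0$ put $U_t=e^{-t}U+(1-e^{-t})/4$.

\begin{lemma}\label{lem:moment}
Let $\min U\ge\kappa>0$, $0<\theta\le1/2$, and $t=16\theta/\kappa^2$. Then for all $n$ and all subgroups $A\subseteq B$
$$
\log Z_\theta(U^n;A,B)\le\theta H_{U_t}(\x+A\,|\,\x+B).
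$$
\end{lemma}

The proof varies $t$ and $\theta$ together, as in Gross's proof of hypercontractivity \cite{gross}, and uses the entropy method \cite{blm}.

Partition $\mF_4$ into two or three blocks. A {\em cell} $\Omega$ is the set of vectors that have a prescribed number $n_l$ of coordinates in block $l$, for each $l$. Its {\em type} is the distribution $U$ that spreads the mass $n_l/n$ evenly over block $l$. We call $\Omega$ an {\em $\alpha$-cell} if all $n_l\ge\alpha n$. The sets $\Omega_w$ and $\Omega_{i,j}$ are cells. Conditioning $U^n$ on a cell directly would cost a power of $n$, and the next lemma avoids this cost.

\begin{lemma}\label{lem:cell}
For $\alpha>0$ and $0<t\le1$ there are $\theta\in(0,1/2]$ and $K$, depending only on $\alpha$ and $t$, with the following property. If $\mu$ is uniform on an $\alpha$-cell of type $U$, then for all subgroups $A\subseteq B$
$$
Z_\theta(\mu;A,B)\le K\,2^{\theta H_{U_t}(\x+A\,|\,\x+B)}.
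$$
\end{lemma}

\begin{theorem}\label{thm:guess}
For $\alpha>0$ and $0<t\le1$ there are $K,c>0$ with the following property. Let $\Omega$ be an $\alpha$-cell of type $U$. Let $A\subseteq B\subseteq G$ be subgroups with $|\Omega\cap(\x+G)|=M$ for all $\x\in\Omega$, and put
$$
\Lambda=H_{U_t}(\x\,|\,\x+A)+H_{U_t}(\x+B\,|\,\x+G).
$$
If $\x$ is uniform on $\Omega$, then any rule for guessing $\x+A$ from $\x+B$ succeeds with probability at most $K(2^\Lambda/M)^c$.
\end{theorem}
\begin{IEEEproof}
Let $\mu$ be uniform on $\Omega$, and let $Y=\mu(\x+A)/\mu(\x+B)$ be the posterior probability of the true coset. On $\Omega$ we have
$$
Y=\frac1M\cdot\frac{\mu(\x+A)}{\mu(\x)}\cdot\frac{\mu(\x+G)}{\mu(\x+B)}.
$$
The Cauchy--Schwarz inequality and Lemma \ref{lem:cell} give
$$
\mE Y^{\theta/2}\le M^{-\theta/2}\sqrt{Z_\theta(\mu;\{{\bf 0}\},A)\,Z_\theta(\mu;B,G)}\le K(2^\Lambda/M)^{\theta/2}.
$$
Let $y_1,y_2,\ldots$ be the posterior probabilities of the cosets of $A$ given $\x+B$. The best success probability is $\sigma=\mE\max_ly_l$. By Jensen's inequality,
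$$
\sigma^{1+\theta/2}\le\mE\sum_ly_l^{1+\theta/2}=\mE Y^{\theta/2}.
$$
The claim follows with $c=\theta/(2+\theta)$.
\end{IEEEproof}

\section{Hamming Bounds for Stabilizer and CSS Codes}\label{sec:hamming}

\subsection{Stabilizer Codes}

A decoder that corrects one error per syndrome corrects at most a fraction $2^r/V_w$ of $\Omega_w$. For an arbitrary stabilizer code a fixed power of this ratio remains.

\begin{theorem}\label{thm:ham}
For $0<\alpha<\beta<p_*$ there are $K,c>0$ such that for every $[[n,k]]$ stabilizer code, every set $J$ of correctable errors, and $\alpha n\le w\le\beta n$,
$$
\frac{|J\cap\Omega_w|}{|\Omega_w|}\le K\left(\frac{2^{n-k}}{V_w}\right)^c .
$$
\end{theorem}
\begin{IEEEproof}
The set $\Omega_w$ is an $\alpha$-cell of type $U=P_{w/n}$. For $t=p_*-\beta$ we have $U_t=P_q$ with $q\le p_*$. Apply Theorem \ref{thm:guess} with $A=S$, $B=S^\perp$, $G=\mF_4^n$, and $M=V_w$. By Theorem \ref{thm:LH}, $\Lambda\le n-k$.
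\end{IEEEproof}

\subsection{CSS Codes}

A CSS code obeys a second bound: even if $\bb$ is known, only the checks from $D_2$ carry information about $\ba$. For $0<\zeta<1$ and $0<\delta\le1/2$ define the distribution $W=W_{\zeta,\delta}$ of a pair of bits $(a,b)$ by
$$
W(0,0)=(1-\zeta)(1-\delta),\quad W(1,0)=(1-\zeta)\delta,\quad W(0,1)=W(1,1)=\zeta/2 .
$$
Its conditional entropy $H(a|b)$ is $\eta(\zeta,\delta)=\zeta+(1-\zeta)h(\delta)$. We need an analog of Theorem \ref{thm:LH} with side information. As in \cite{lyu}, it is proved by comparing both terms with one erasure channel.

\begin{lemma}\label{lem:side}
Let $(\ba,\bb)$ have distribution $W_{\zeta,\delta}^n$ with $\eta(\zeta,\delta)\le5/12$. Then for every binary linear code $D$
$$
H(\ba\,|\,\ba+D,\bb)+H(\ba+D^\perp\,|\,\bb)\le\dim D .
$$
\end{lemma}

\begin{theorem}\label{thm:hamCSS}
For $\alpha>0$ and $\beta<5/12$ there are $K,c>0$ with the following property. Let $i,j\ge\alpha n$, $i\le(n-j)/2$, and $\eta(j/n,i/(n-j))\le\beta$. Then for every $[[n,k]]$ CSS code and every set $J$ of correctable errors
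$$
\frac{\min\{|J\cap\Omega_{i,j}|,|J\cap\Omega'_{i,j}|\}}{|\Omega_{i,j}|}\le K\left(\frac{2^{(n-k)/2}}{M_{i,j}}\right)^c .
$$
\end{theorem}
\begin{IEEEproof}
The set $\Omega_{i,j}$ is an $\alpha$-cell of type $U=W_{j/n,\,i/(n-j)}$. The distribution $U_t$ is again of the form $W_{\zeta,\delta}$. Conditional entropy is uniformly continuous, so there is $t\in(0,1]$, depending only on $\beta$, for which $\eta(\zeta,\delta)\le5/12$. With entropies taken under $U_t^n$, put
\begin{align*}
\Lambda&=H(\ba\,|\,\ba+D_1,\bb)+H(\ba+D_2^\perp\,|\,\bb),\\
\Lambda'&=H(\ba\,|\,\ba+D_2,\bb)+H(\ba+D_1^\perp\,|\,\bb).
\end{align*}
Lemma \ref{lem:side}, applied to $D_1$ and to $D_2$, gives $\Lambda+\Lambda'\le n-k$.

Suppose that $\Lambda\le(n-k)/2$. Take $A=D_1\times\{{\bf 0}\}$, $B=D_2^\perp\times\{{\bf 0}\}$, and $G=\mF_2^n\times\{{\bf 0}\}$, so that $M=M_{i,j}$. The coset $\x+B$ determines $\bb$ and $\x+S^\perp$. If $\x\in J$, the decoder returns $\x+S$, and this together with $\bb$ determines $\x+A$. Theorem \ref{thm:guess} now gives the bound for $J\cap\Omega_{i,j}$. If $\Lambda'\le(n-k)/2$, we exchange the two halves of all vectors and obtain the bound for $J\cap\Omega'_{i,j}$.
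\end{IEEEproof}

\section{Reliability Functions and Code Rates}\label{sec:asymp}

\subsection{The Two Exponents}

For $0\le\rho\le1$ and $s=1/(1+\rho)$ define
\begin{align*}
\psi_1(\rho)&=(1+\rho)\log\bigl((1-p)^s+3(p/3)^s\bigr),\\
\psi_2(\rho)&=\log\Bigl(\bigl((1-p)^s+(p/3)^s\bigr)^{1+\rho}+2^{1+\rho}p/3\Bigr).
\end{align*}
These are Gallager's source coding functions \cite{gal} for $(a,b)$ and for $a$ given $b$. For $\nu=1,2$ the exponents and the {\em critical rates} are
\begin{equation}\label{eq:E}
E_\nu(R)=\max_{0\le\rho\le1}\Bigl\{\rho\,\frac{1-R}{\nu}-\psi_\nu(\rho)\Bigr\},\qquad R_{cr,\nu}=1-\nu\psi_\nu'(1).
\end{equation}
We denote the maximizing value of $\rho$ by $\rho_\nu$.

For a given $\rho$ introduce the tilted distributions $W_\nu=W_{\zeta_\nu,\delta}$, where
$$
u=\Bigl(\frac p{3(1-p)}\Bigr)^s<1,\quad \delta=\frac u{1+u},\quad
\frac{\zeta_1}{1-\zeta_1}=2\delta,\quad\frac{\zeta_2}{1-\zeta_2}=(2\delta)^{1+\rho}.
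$$
Then $\zeta_2\le\zeta_1<1/2$, and $W_1=P_q$ with $q=3u/(1+3u)$. For $\x\in\Omega_{i,j}$ and $w=i+j$ put
\begin{align*}
\imath_1(\x)&=-\log W_1^n(\x)=n\log(1+3u)+w\log(1/u),\\
\imath_2(\x)&=-\log W_2^n(\ba|\bb)=j+(n-j)\log(1+u)+i\log(1/u).
\end{align*}
Write $\Bin(m,\gamma;l)=\binom ml\gamma^l(1-\gamma)^{m-l}$. Substitution and differentiation give
\begin{gather}
P_p^n(\x)=W_\nu^n(\x)\,2^{n\psi_\nu(\rho)-\rho\imath_\nu(\x)},\label{eq:tilt}\\
V_w=2^{\imath_1(\x)}\Bin(n,q;w),\qquad M_{i,j}=2^{\imath_2(\x)}\Bin(n-j,\delta;i),\label{eq:count}\\
\psi_1'(\rho)=H(q),\qquad\psi_2'(\rho)=\eta(\zeta_2,\delta).\label{eq:der}
\end{gather}
In particular, the mean of $\imath_\nu$ under $W_\nu^n$ is $n\psi_\nu'(\rho)$. The numbers $q$ and $\delta$ increase with $\rho$, and by the power mean inequality so does $\zeta_2$. Hence $\psi_1$ and $\psi_2$ are strictly convex. Under $P_q$ the bits $a$ and $b$ are exchangeable and dependent, so
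\begin{equation}\label{eq:half}
2\psi_2'(\rho)\le2\eta(\zeta_1,\delta)=H(a|b)+H(b|a)<H(q)=\psi_1'(\rho).
\end{equation}
Since $\psi_\nu(0)=0$ and $\psi_1'(0)=H(p)$, it follows that
\begin{equation}\label{eq:cons}
E_2\ge E_1/2,\qquad R_{cr,1}<R_{cr,2},\qquad E_2(R_h(p))>0 .
\end{equation}
Also, if $R_{cr,\nu}<R<R_h(p)$, then $0<\rho_\nu<1$ and $\nu\psi_\nu'(\rho_\nu)=1-R$.

By (\ref{eq:count}) we have $N_\nu\le2^{\imath_\nu}$. The inequality $\min\{1,y\}\le y^\rho$ and (\ref{eq:tilt}) now give, for all $p$, $n$, and $k$,
\begin{equation}\label{eq:gall}
\Pi_\nu\le2^{-nE_\nu(k/n)} .
\end{equation}
Thus CSS codes attain the exponent $\min\{E_1,E_2\}$ at every rate.

\subsection{Matching Bounds}

\begin{theorem}\label{thm:main}
Fix $0<p<p_*$ and $R_*<R<R_h(p)$. Let $k=\lfloor Rn\rfloor$ and
$$
\Delta_\nu=n^{-(1+\rho_\nu)/2}\,2^{-nE_\nu(R)},\qquad\nu=1,2 .
$$
\begin{enumerate}
\item If $R>R_{cr,1}$, then $\epsilon_{stab}(n,k)\asymp\Delta_1$.
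\item If $R>R_{cr,2}$, then $\epsilon_{CSS}(n,k)\asymp\Delta_1+\Delta_2$.
\end{enumerate}
The implied constants depend only on $p$ and $R$.
\end{theorem}
\begin{IEEEproof}
Fix $\nu$ with $R>R_{cr,\nu}$. Take $\rho=\rho_\nu$ and put $\xi=\imath_\nu-r/\nu$. Under $W_\nu^n$ the mean of $\xi$ is $O(1)$, and (\ref{eq:tilt}) becomes
\begin{equation}\label{eq:tilt2}
P_p^n(\x)\asymp2^{-nE_\nu(R)}\,2^{-\rho\xi(\x)}\,W_\nu^n(\x).
\end{equation}

{\em Upper bounds.} By Theorem \ref{thm:ach} and (\ref{eq:cons}), it suffices to prove $\Pi_\nu\le K\Delta_\nu$, that is,
\begin{equation}\label{eq:goal}
\mE_{W_\nu^n}\bigl[2^{-\rho\xi}\min\{1,2^{-r/\nu}N_\nu\}\bigr]\le Kn^{-(1+\rho)/2}.
\end{equation}
Let $\nu=2$. The quantity in brackets is at most $2^{-\rho\xi}\min\{1,2^\xi\}\le1$. Since $\zeta_2<1/2$, the vectors with $j>n/2$ contribute an exponentially small amount. Now condition on a value $j\le n/2$. Then $\Bin(n-j,\delta;l)\le K/\sqrt n$ for all $l$, and (\ref{eq:count}) gives
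$$
N_2\le\frac K{\sqrt n}\sum_{l\le i}2^{\imath_2}u^{i-l}\le\frac{K2^{\imath_2}}{\sqrt n}.
$$
The variable $\xi$ runs over an arithmetic progression with difference $\log(1/u)$, and each of its values has probability at most $K/\sqrt n$. The function $2^{-\rho\xi}\min\{1,2^\xi/\sqrt n\}$ has maximum $n^{-\rho/2}$ at $\xi=\frac12\log n$. It decays geometrically on both sides because $0<\rho<1$. Summing over the progression proves (\ref{eq:goal}). For $\nu=1$ the same argument applies with $\Bin(n,q;l)$, and no conditioning is needed.

{\em Lower bound $c\Delta_1$.} Consider any stabilizer code and any $J$. For a constant $L$, let $w$ be the least weight with $\xi\ge\frac12\log n+L$. Then $w=qn+O(\log n)$, so by Stirling's formula $\Bin(n,q;w)\ge c/\sqrt n$ for large $n$, with $c$ independent of $L$. By (\ref{eq:count}), $V_w\ge c2^{L+r}$. Since $H(q)=1-R<H(p_*)$, we have $q<p_*$. By Theorem \ref{thm:ham} we can therefore fix $L$ so that $J$ misses at least half of $\Omega_w$. On this set $\xi=\frac12\log n+O(1)$, and (\ref{eq:tilt2}) gives
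$$
\Pr(\x\notin J)\ge\tfrac12P_p^n(\Omega_w)\ge c\Delta_1 .
$$

{\em Lower bound $c\Delta_2$.} Consider any CSS code and any $J$. For each $j$ with $|j-\zeta_2n|\le\sqrt n$, let $i=i(j)$ be the least integer with $\xi\ge\frac12\log n+L$. The function $\xi$ is affine in $(i,j)$ and is $O(1)$ at $(\delta(1-\zeta_2)n,\zeta_2n)$. Hence, for large $n$, we have $|i-\delta(n-j)|\le K\sqrt n$ and $\Bin(n-j,\delta;i)\ge c/\sqrt n$, with constants independent of $j$ and $L$. By (\ref{eq:count}), $M_{i,j}\ge c2^{L+r/2}$.

The pairs $(j/n,i/(n-j))$ tend uniformly to $(\zeta_2,\delta)$, and $\eta(\zeta_2,\delta)=(1-R)/2<5/12$. By Theorem \ref{thm:hamCSS} we can fix $L$ so that, for each $j$, the set $J$ misses at least half of $\Omega_{i,j}$ or at least half of $\Omega'_{i,j}$. These two sets have equal probability. Each vector lies in at most one set $\Omega_{i,j}$ and at most one set $\Omega'_{i,j}$. Thus (\ref{eq:tilt2}) gives
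$$
\Pr(\x\notin J)\ge\frac14\sum_jP_p^n(\Omega_{i(j),j})\ge c\Delta_2\sum_j\Bin(n,\zeta_2;j).
$$
By Chebyshev's inequality the last sum is at least $3/4$.

A CSS code is subject to both lower bounds. An application of (\ref{eq:fid}) completes the proof.
\end{IEEEproof}

The factor $n^{-(1+\rho)/2}$ is the one that Elias \cite{elias} found for the binary symmetric channel. Define the {\em reliability function}
$$
E_{stab}(R,p)=\liminf_{n\to\infty}-\frac1n\log\epsilon_{stab}(n,\lfloor Rn\rfloor),
$$
and define $E_{CSS}(R,p)$ in the same way.

\begin{corollary}\label{cor:rel}
For $0<p<p_*$ the interval $\max\{R_*,R_{cr,2}\}<R<R_h(p)$ is not empty, and on it
$$
E_{stab}(R,p)=E_1(R),\qquad E_{CSS}(R,p)=\min\{E_1(R),E_2(R)\}.
$$
If $R$ is close enough to $R_h(p)$, then $\epsilon_{CSS}\asymp\epsilon_{stab}$. The infimum of $E_{CSS}/E_{stab}$ over all the above $p$ and $R$ equals $1/2$.
\end{corollary}
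\begin{IEEEproof}
At $\rho=1$ we have $\delta\ge u/2\ge\sqrt{p/12}\ge2p/3$, because $p<3/16$. So $2\psi_2'(1)\ge2h(2p/3)>H(p)$, that is, $R_{cr,2}<R_h(p)$. The two formulas follow from Theorem \ref{thm:main}. By (\ref{eq:cons}) the ratio is at least $1/2$. Also $E_2>E_1$ near $R_h(p)$, since $E_1(R_h(p))=0$.

Now let $p\to0$ and $1-R=p^{2/3}$. For fixed $\rho>0$ both $\psi_\nu(\rho)$ are of exact order $p^{1/(1+\rho)}$. Hence $\psi_\nu(\rho)/(1-R)$ tends to $0$ if $\rho<1/2$ and to infinity if $\rho>1/2$. As $\psi_\nu$ is nonnegative and increasing, (\ref{eq:E}) gives $\rho_\nu\to1/2$ and $E_\nu(R)\sim(1-R)/(2\nu)$. In particular $R>R_{cr,2}$ for small $p$. Also $R_*<R<R_h(p)$, since $H(p)=o(p^{2/3})$. So the ratio tends to $1/2$.
\end{IEEEproof}

\begin{example}
Take $p=0.01$, the value used in \cite{ash}. Then $R_h\approx0.903$, $R_{cr,1}\approx0.160$, and $R_{cr,2}\approx0.370$. Theorem \ref{thm:main} covers $0.168\le R\le0.903$ for stabilizer codes and $0.371\le R\le0.903$ for CSS codes. At $R=1/2$, evaluation of (\ref{eq:E}) gives $E_{stab}\approx0.126$ and $E_{CSS}\approx0.091$.
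\end{example}

\subsection{Code Rate for a Target Fidelity}

Let $\Phi$ be the standard normal distribution function, and let $v(p)=p(1-p)\log^2(3(1-p)/p)$. For stabilizer codes, the achievability part of the next theorem is in \cite{ostrev}, and the converse for $p<0.0431\ldots$ is in \cite{mao}.

\begin{theorem}\label{thm:third}
Fix $0<p<p_*$ and $0<\varepsilon<1$. Both for stabilizer codes and for CSS codes, the largest $k$ for which some $[[n,k]]$ code has $F\ge1-\varepsilon$ equals
$$
nR_h(p)+\sqrt{nv(p)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).
$$
\end{theorem}
\begin{IEEEproof}
Let $w_0=\lfloor np-\sqrt{np(1-p)}\,\Phi^{-1}(\varepsilon)\rfloor$. By Stirling's formula, the displayed expression is $n-\log V_{w_0+l}+O(1)$ for each fixed integer $l$. By the Berry--Esseen theorem there are $c_0,K_0>0$, independent of $l$, such that for each fixed $l>0$ and large $n$
$$
\Pr(\wt(\x)>w_0+l)\le\varepsilon-\frac{c_0l-K_0}{\sqrt n},\qquad
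\Pr(\wt(\x)>w_0-l)\ge\varepsilon+\frac{c_0l-K_0}{\sqrt n}.
$$
We also use that every weight has probability at most $K/\sqrt n$, and that $V_{w+1}\ge2V_w$ for $w<n/2$.

Take $r=\lceil\log V_{w_0+l}\rceil$. The proof of Theorem \ref{thm:ach} gives
$$
\epsilon_{CSS}(n,n-r)\le\mE\min\{1,2^{1-r}N_1(\x)\}+3\Pi_2 .
$$
Summing a geometric series, we bound the first term by $\Pr(\wt(\x)>w_0+l)+K/\sqrt n$, with $K$ independent of $l$. The second term is exponentially small by (\ref{eq:cons}) and (\ref{eq:gall}), since the rate tends to $R_h(p)$. For a large fixed $l$ the sum is at most $\varepsilon$.

Conversely, let a stabilizer code have $2^r\le V_{w_0-l}$. Fix $\beta\in(p,p_*)$ and apply Theorem \ref{thm:ham} to the weights $w_0-l<w\le\beta n$. Another geometric series gives
$$
P_e(Q)\ge\Pr(w_0-l<\wt(\x)\le\beta n)-K/\sqrt n .
$$
Weights above $\beta n$ have exponentially small probability, so for a large fixed $l$ we get $P_e(Q)\ge\varepsilon+1/\sqrt n$. Here $k$ grows linearly with $n$, and (\ref{eq:fid}) yields $1-F(Q)>\varepsilon$.
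\end{IEEEproof}

\subsection{Low Rates}

At rates close to zero degeneracy does improve the exponent. We use concatenation, as in \cite{hamadaCat}, with an inner code that has one check. Such inner codes were studied in \cite{kann}, and they raise the coherent information exactly when $p>0.18384\ldots$ \cite{khod}, \cite{das}. For the exponent the relevant noise level is the tilted one, $q$, so the gain appears at much smaller $p$. In the range of the next theorem the exponents of \cite{hamada}, \cite{barg}, \cite{ash} all equal $E_1$.

\begin{theorem}\label{thm:low}
If $p\ge0.017$, $0<R\le0.019$, and $R<R_h(p)$, then $E_{stab}(R,p)>E_1(R)$.
\end{theorem}
\begin{IEEEproof}
Take $\rho=\rho_1>0$. If $\rho<1$, then $H(q)=1-R\ge0.981>H(0.184)$. If $\rho=1$, then $q/(1-q)=\sqrt{3p/(1-p)}>0.227$. In both cases $q>0.184$. Put
$$
\lambda=1-4q/3,\qquad\gamma=2\sqrt{q(1-q)/3}+2q/3 .
$$
On $(0,3/4)$ the function $\gamma$ increases and $\lambda$ decreases, and at $q=0.184$ we have $\gamma>0.57>\lambda^2$. Hence $\lambda^2<\gamma<1$.

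The inner $[[m,m-1]]$ code has stabilizer $\{{\bf 0},\z\}$, where $\z=({\bf 0},{\bf 1})$. An error on a block determines a class $X=\{\x,\x+\z\}$ and a syndrome $\sigma\in\{0,1\}$. Use $N=\lfloor n/m\rfloor$ blocks and fix the remaining qubits. Take a uniformly random $[[N(m-1),k]]$ outer stabilizer code. The decoder chooses the most probable sequence of classes that agrees with all inner and outer syndromes. A wrong sequence with the correct inner syndromes has the correct outer syndrome with probability at most $2^{k-N(m-1)}$. Gallager's bound \cite{gal} therefore shows that the average of $P_e$ is at most
\begin{equation}\label{eq:cat}
2^{-\rho(N(m-1)-k)}\Bigl[\sum_\sigma\Bigl(\sum_{X\in\sigma}P_p^m(X)^s\Bigr)^{1+\rho}\Bigr]^N ,
\end{equation}
where $X\in\sigma$ means that the class $X$ has syndrome $\sigma$.

Let $y\ge y'$ be the probabilities, under $P_q^m$, of the two elements of $X$. Then
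$$
P_p^m(X)^s=2^{sm\psi_1(\rho)}(y^{1/s}+y'^{1/s})^s .
$$
The difference $y+y'-(y^{1/s}+y'^{1/s})^s$ is at most $y'$, and by concavity in $y'$ it is at least $(2-2^s)y'$. Let $g_\sigma$ be the sum of these differences over $X\in\sigma$, and put $g=g_0+g_1$. The sum of $y'$ over all classes is the error probability of the best test between $P_q^m$ and its shift by $\z$, with equal priors. By Chernoff's theorem it equals $\gamma^{m+o(m)}$, and so does $g$.

Under $P_q^m$ the syndrome $\sigma$ has probability $(1+(-1)^\sigma\lambda^m)/2$. Hence (\ref{eq:cat}) equals
$$
2^{-\rho(Nm-k)+Nm\psi_1(\rho)}\,\Gamma^N,\qquad
\Gamma=\frac12\sum_\sigma\bigl(1+(-1)^\sigma\lambda^m-2g_\sigma\bigr)^{1+\rho}.
$$
The inequality $(1+x)^{1+\rho}\le(1+x)(1+\rho x)$, $x\ge-1$, gives $\Gamma\le1-g+2\lambda^{2m}+4g^2$. This is less than $1$ for a large fixed $m$. Therefore $E_{stab}(R,p)\ge E_1(R)-m^{-1}\log\Gamma>E_1(R)$.
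\end{IEEEproof}

\noindent{\bf Remark} For $p=0.1$ we have $R_{cr,1}<0$, so the first part of Theorem \ref{thm:main} fails if $R_*$ is replaced by a number below $0.019$. We do not know the least admissible value. The rates below the critical rates also remain open.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma \ref{lem:moment}]
We treat $t\ge0$ and $\theta\in(0,1/2]$ as independent variables. Put $f(\x)=U_t^n(\x+A)$, $g(\x)=U_t^n(\x+B)$, and $\ell=\ln(g/f)$. Expectations are taken under $U_t^n$, and
$$
Z=Z_\theta(U_t^n;A,B)=\mE e^{\theta\ell}.
$$
Write $\x\sim\y$ if the two vectors differ in exactly one coordinate. Since $\min U_t\ge\kappa$, the functions $f$ and $g$ change between such vectors by a factor of at most $1/\kappa$. Hence $d=\ell(\y)-\ell(\x)$ satisfies $e^{|d|}\le\kappa^{-2}$.

The function $U_t^n$, and therefore also $f$ and $g$, satisfies the equation $\partial_tf(\y)=\frac14\sum_{\x\sim\y}(f(\x)-f(\y))$. Differentiating (\ref{eq:Z}) and summing over ordered pairs, we get
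$$
\partial_tZ=\frac1{4|A|}\sum_{\x\sim\y}\Bigl[(1-\theta)e^{\theta\ell(\y)}f(\x)+\theta e^{-(1-\theta)\ell(\y)}g(\x)-e^{\theta\ell(\y)}f(\y)\Bigr].
$$
Exchange $\x$ and $\y$ in the last term, and let $\tau(x)=e^x-1-x\ge0$. Since $\ell$ is constant on the cosets of $A$, the weight $f/|A|$ can be replaced by $U_t^n$. This gives
\begin{equation}\label{eq:dt}
\partial_tZ=\frac14\,\mE\Bigl[e^{\theta\ell(\x)}\sum_{\y\sim\x}\phi(d)\Bigr],\qquad
\phi(d)=(1-\theta)\tau(\theta d)+\theta\tau(-(1-\theta)d).
\end{equation}

For $Y>0$ let $\Ent Y=\mE Y\ln Y-\mE Y\ln\mE Y$. Under a product distribution $\Ent Y\le\sum_l\mE\Ent_lY$, where $\Ent_l$ is taken over the $l$-th coordinate alone \cite[Ch.~4]{blm}. Moreover, $\Ent_lY\le\mE_l[Y\tau(\ln(Y_l/Y))]$ for any $Y_l>0$ that does not depend on this coordinate. Take $Y=e^{\theta\ell}$, and let $Y_l$ be its value when the $l$-th coordinate is set to zero. Then
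\begin{equation}\label{eq:ent}
\Ent e^{\theta\ell}\le\mE\Bigl[e^{\theta\ell(\x)}\sum_{\y\sim\x}\tau(\theta d)\Bigr].
\end{equation}
By Taylor's formula, $\frac12x^2e^{-|x|}\le\tau(x)\le\frac12x^2e^{|x|}$. Keeping only the second term of $\phi$, we obtain
$$
\tau(\theta d)\le\frac{e^{|d|}}{(1-\theta)^2}\,\theta\phi(d)\le\frac{4\theta}{\kappa^2}\,\phi(d).
$$
Thus (\ref{eq:dt}) and (\ref{eq:ent}) give $\Ent e^{\theta\ell}\le16\kappa^{-2}\theta\,\partial_tZ$. For $\Psi(t,\theta)=\theta^{-1}\ln Z$ this reads
$$
\partial_\theta\Psi=\frac{\Ent e^{\theta\ell}}{\theta^2Z}\le\frac{16}{\kappa^2}\,\partial_t\Psi .
$$
So the function $\vartheta\mapsto\Psi(16(\theta-\vartheta)/\kappa^2,\vartheta)$ does not increase on $(0,\theta]$. Its value at $\vartheta=\theta$ is $\theta^{-1}\ln Z_\theta(U^n;A,B)$. Its limit at $0$ is $\mE\ell=H_{U_t}(\x+A\,|\,\x+B)\ln2$, taken at $t=16\theta/\kappa^2$.
\end{IEEEproof}

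\begin{IEEEproof}[Proof of Lemma \ref{lem:cell}]
Let the cell be $\Omega$, and let the number of blocks be $m+1$, $m\in\{1,2\}$. We have $\min U\ge\kappa=\alpha/3$. The distribution $\mu$ is $U^n$ conditioned on $\Omega$, and $U^n(\Omega)\ge cn^{-m/2}$ by Stirling's formula.

Let $\x$ have distribution $U^n$ and let $\y=\x+\z$. Here the coordinates of $\z$ are independent of $\x$ and of each other, and each is zero with probability $e^{-t/2}$ and uniform otherwise. Then $\y$ has distribution $U_{t/2}^n$. Let $\mu'$ be its distribution given $\x\in\Omega$.

Given $\y$, the coordinates of $\x$ are independent, and each takes every value with probability at least $\kappa'=\kappa(1-e^{-t/2})/4$. So we can generate their block labels as follows. Mark each coordinate independently with probability $\kappa'$, give the marked ones uniform labels, and draw the other labels from suitable distributions. If $N$ coordinates are marked, then whatever the other labels are, the prescribed counts occur with probability at most $K(N+1)^{-m/2}$. Since $\mE(N+1)^{-1}\le1/(\kappa'n)$, we get $\Pr(\x\in\Omega\,|\,\y)\le Kn^{-m/2}$. By Bayes' formula,
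$$
\mu'(\y)=U_{t/2}^n(\y)\,\frac{\Pr(\x\in\Omega\,|\,\y)}{U^n(\Omega)}\le KU_{t/2}^n(\y).
$$

The right side of (\ref{eq:Z}) is concave, translation invariant, increasing, and homogeneous of degree one in $\mu$. As $\mu'$ is a mixture of translates of $\mu$,
$$
Z_\theta(\mu;A,B)\le Z_\theta(\mu';A,B)\le KZ_\theta(U_{t/2}^n;A,B).
$$
Finally, $\min U_{t/2}\ge\kappa$ and $(U_{t/2})_{t/2}=U_t$. Apply Lemma \ref{lem:moment} to $U_{t/2}$ with $\theta=t\kappa^2/32$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:side}]
Write $\eta=\eta(\zeta,\delta)$ and $\gamma=2\sqrt{\delta(1-\delta)}$. We first check that $\gamma\le h(\delta)+1/6$. Since $h(\delta)\le\eta\le5/12$ and $h(0.09)>0.43$, we have $\delta<0.09$. Concavity of $h$, together with $h(0.035)>0.21$, gives $h(\delta)\ge\min\{6\delta,4\delta+0.07\}$ in this range. For any $x>0$ we have $\gamma-2x\delta\le\sqrt{1+x^2}-x$. Hence
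$$
\gamma-h(\delta)\le\max\{\sqrt{10}-3,\sqrt5-2.07\}<1/6,
$$
and so $\zeta+(1-\zeta)\gamma\le\eta+1/6\le1-\eta$.

Fix $\bb$ and let $I$ be its support. Let $\ba'$ and $D'$ be the restrictions of $\ba$ and $D$ to the complement of $I$. By the chain rule and Theorem \ref{thm:B},
$$
H(\ba\,|\,\ba+D)\le H(\ba'\,|\,\ba'+D')+\dim D(I)\le\varphi_{D'}(\gamma)+\dim D(I).
$$
For $T$ disjoint from $I$ we have $\dim D'(T)+\dim D(I)=\dim D(I\cup T)$. Averaging over $\bb$, we get
\begin{equation}\label{eq:first}
H(\ba\,|\,\ba+D,\bb)\le\varphi_D(\zeta+(1-\zeta)\gamma)\le\varphi_D(1-\eta).
\end{equation}

Let ${\bf g}_1,\ldots,{\bf g}_n$ be the columns of a generator matrix of $D$. The coset $\ba+D^\perp$ is equivalent to $\sum_la_l{\bf g}_l$. The function $x\mapsto h(\delta+(1-2\delta)h^{-1}(x))$ is convex on $[0,1]$ \cite{wz}, so it is at most $h(\delta)+(1-h(\delta))x$. Let a random vector ${\bf Y}$, a bit $a$ with $\Pr(a=1)=\delta$, and a uniform bit $a^*$ be independent. Conditioning on the coset ${\bf Y}+\{{\bf 0},{\bf g}\}$, we obtain for any fixed ${\bf g}$
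$$
H({\bf Y}+a{\bf g})\le(1-h(\delta))H({\bf Y})+h(\delta)H({\bf Y}+a^*{\bf g}).
$$
Apply this inequality in turn to every coordinate with $b_l=0$. The other bits $a_l$ are already uniform. After averaging over $\bb$, the set $T$ of uniform bits contains each coordinate independently with probability $\eta$, and the remaining bits are zero. Hence
$$
H(\ba+D^\perp\,|\,\bb)\le\mE\operatorname{rank}\{{\bf g}_l:l\in T\}=\dim D-\varphi_D(1-\eta).
$$
Adding (\ref{eq:first}) proves the lemma.
\end{IEEEproof}

\end{document}
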